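# Csiszár's Cutoff Rates for the General Channel Coding Problem: A Sharp Factor of Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Alajaji, Chen and Rached [1] proved that the forward β-cutoff rate for testing between two arbitrary sources is a Rényi divergence rate, and proposed channels with memory as the next case to study. We determine how much of their formula survives for a general channel, meaning any sequence of block channels on fixed finite alphabets.

Let $\alpha=1/(1-\beta)$. For $\beta<0$, the forward β-cutoff rate lies between $\min\{1,1/|\beta|\}$ and $2$ times the liminf Rényi capacity rate of order $\alpha$, and every ratio in this interval occurs. More precisely, we characterize all reliability functions, and all forward cutoff rate functions, that are compatible with prescribed Rényi capacity rates of orders in $(0,1)$.

Both extreme ratios are approached by memoryless channels. The forward cutoff rates of memoryless channels are not determined by their Rényi capacities of all orders, and they encode, in a limit, the Shannon capacity of any graph. In contrast, when the correct exponent is defined by a liminf, the reverse β-cutoff rate of every general channel equals the limsup Rényi capacity rate for $0<\beta<1$.

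**Index Terms:** Channels with memory, forward and reverse β-cutoff rates, reliability function, Rényi capacity rate, zero-error capacity.

## 1 Introduction

A β-cutoff rate, in the sense of Csiszár [6], is the point where the support line of slope β to an exponent function meets the rate axis. For memoryless models, Csiszár related these rates to Rényi's entropy, divergence and capacity. Chen and Alajaji [4] carried the source coding results over to arbitrary finite-alphabet sources. Alajaji, Chen and Rached [1] then treated hypothesis testing. They showed, with no assumption on the two sources, that the forward β-cutoff rate is the liminf Rényi divergence rate of order $\alpha=1/(1-\beta)$. Their paper closes by proposing the same study for arbitrary discrete channels with memory.

The natural guess is that the answer is the Rényi capacity rate, at least for $-1\le\beta<0$, where Gallager's bound [8] gives one inequality. However, a channel code may use different inputs at different rates, and the guess therefore needs qualification even without memory. Gallager's function, maximized over input distributions, need not be concave [9, Fig. 5.6.5]. Zhong, Alajaji and Campbell [18, Lemmas 3 and 4] showed that the support lines of the random coding and sphere-packing exponents are given by its concave hulls. Theirs is the closest earlier work, and the existence of some gap for discrete memoryless channels (DMCs) is implicit in it.

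Beyond DMCs, the sphere-packing bound holds for a large class of product channels [10]. For general channels there are information spectrum upper bounds on the reliability function [5], [12]. These results do not identify which exponents are compatible with given Rényi capacity rates.

We answer that question completely for general finite-alphabet channels (Theorems 1 and 2). In particular, the formula of [1] extends to channels as the pair of inequalities
$$
\min\{1,1/|\beta|\}\,\underline C_\alpha\;\le\;R_0^{(f)}(\beta)\;\le\;2\,\underline C_\alpha ,\qquad \beta<0,
$$
where $\underline C_\alpha$ is the liminf Rényi capacity rate. Neither constant can be improved.

Like the general sources of [1], the channels that realize this characterization need not be consistent across block lengths. We therefore also give time-invariant examples:

- DMCs approach both constants (Theorem 3).
- The forward cutoff rates of explicit DMCs converge to an explicit function of the Shannon capacity of a given graph (Theorem 4).
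- For indecomposable finite-state channels started in a fixed state, even the concave hull of Gallager's function can be exceeded by a factor arbitrarily close to two (Theorem 5).

The reverse problem has no such gap (Theorem 6).

Section 2 fixes notation and recalls the known results that we use. Section 3 contains the characterization, and Section 4 the time-invariant examples. Section 5 treats the reverse β-cutoff rate, and Section 6 concludes. Three elementary channels used in Section 3 are analyzed in the Appendix.

## 2 Channel Coding Error Exponent

Logarithms are natural unless a base is shown, and $[x]^+=\max\{x,0\}$. A *discrete channel* $V$ is a stochastic matrix $V(y|x)$ with finite input and output sets. A code with $M$ messages consists of a map from messages to inputs, not necessarily injective, and a map from outputs to messages. Let $\epsilon(M,V)$ be the least average error probability of such a code. Deleting the worst message shows that $\epsilon(M,V)$ is nondecreasing in $M$.

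For $\alpha>0$, $\alpha\ne1$, the Rényi divergence and the Rényi capacity are
$$
D_\alpha(P\|Q)=\frac1{\alpha-1}\log\sum_yP(y)^\alpha Q(y)^{1-\alpha},
$$
$$
C_\alpha(V)=\max_P\frac{\alpha}{\alpha-1}\log\sum_y\Big(\sum_xP(x)V(y|x)^\alpha\Big)^{1/\alpha}.
$$
We write $C(V)=C_1(V)$ for the Shannon capacity. Gallager's function is
$$
g(s,V)=s\,C_{1/(1+s)}(V),\qquad s>0.
$$

A *general channel* [16] is a sequence $\mathbf W=\{W^n\}_{n\ge1}$ of discrete channels from $\mathcal X^n$ to $\mathcal Y^n$. Throughout, $\mathcal X$ and $\mathcal Y$ are finite. We identify a DMC $V$ with the sequence $\{V^{\otimes n}\}$.

**Definition 1.** The reliability function of $\mathbf W$ is
$$
E(R|\mathbf W)=\liminf_{n\to\infty}-\frac1n\log\epsilon(\lceil e^{nR}\rceil,W^n)\in[0,\infty],\qquad R>0.
$$

**Definition 2.** The Rényi capacity rates $\underline C_\alpha(\mathbf W)$ and $\overline C_\alpha(\mathbf W)$ are the liminf and the limsup of $\frac1nC_\alpha(W^n)$. We put
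$$
G(s|\mathbf W)=\liminf_{n\to\infty}\frac1n g(s,W^n)=s\,\underline C_{1/(1+s)}(\mathbf W).
$$

**Proposition 1.** The following hold for every discrete channel $V$.

(a) [8], [9] The function $g(s,V)$ is nonnegative and nondecreasing in $s$. The ratio $g(s,V)/s$ is nonincreasing and at most $C(V)$. Also, $g(s,V^{\otimes n})=n\,g(s,V)$.

(b) [8] For $0<s\le1$, $\;\epsilon(M,V)\le M^se^{-g(s,V)}$.

(c) [6, Proposition 1] $\;C_\alpha(V)=\min_Q\max_xD_\alpha(V(\cdot|x)\|Q)$, where $D_1$ is the Kullback–Leibler divergence.

(d) [15] For the DMC $V$ and $0<R'<R$, $\;E(R|V)\le\sup_{s>0}[g(s,V)-sR']$.

## 3 Forward β-Cutoff Rate for Arbitrary Channels

The following is the channel version of [1, Definition 3].

**Definition 3.** For $\beta<0$, the forward β-cutoff rate $R_0^{(f)}(\beta|\mathbf W)$ is the largest $R_0\ge0$ such that $E(R|\mathbf W)\ge\beta(R-R_0)$ for all $R>0$.

It is convenient to write $\rho=-\beta$ and
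$$
F(\rho|\mathbf W)=\rho\,R_0^{(f)}(-\rho|\mathbf W)=\inf_{R>0}\,[E(R|\mathbf W)+\rho R]. \tag{1}
$$
A literal extension of the forward formula of [1] would read $F=G$.

We need three lemmas. The first is a standard form of the data processing converse for Rényi divergence (cf. [11]).

**Lemma 1.** For $s>0$ and $\alpha=1/(1+s)$,
$$
e^{-\alpha g(s,V)}\le\epsilon(M,V)^\alpha+M^{-\alpha s}.
$$

**Proof:** Let $Q$ attain the minimum in Proposition 1(c), and let $x_1,\dots,x_M$ be the codewords of an optimal code. Since $1-\alpha=\alpha s$,
$$
e^{-\alpha g(s,V)}\le\sum_{i,y}\Big(\frac{V(y|x_i)}M\Big)^\alpha\Big(\frac{Q(y)}M\Big)^{1-\alpha}.
$$
By Hölder's inequality, the pairs $(i,y)$ for which $y$ is decoded as $i$ contribute at most $M^{-(1-\alpha)}$. The other pairs contribute at most $\epsilon(M,V)^\alpha$. ∎

The *sum* $V_1\oplus\cdots\oplus V_m$ is the channel with block diagonal transition matrix. The sender chooses a summand, and the output reveals which one was chosen.

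**Lemma 2.** If $V=V_1\oplus\cdots\oplus V_m$, then for all $\alpha>0$ and $M\ge1$,
$$
e^{C_\alpha(V)}=\sum_je^{C_\alpha(V_j)}, \tag{2}
$$
$$
\frac1m\min_j\epsilon(\lceil M/m\rceil,V_j)\le\epsilon(M,V)\le\min_j\epsilon(M,V_j). \tag{3}
$$

**Proof:** Identity (2) is classical. Write an output distribution as $Q=\sum_jq_jQ_j$, with $Q_j$ a distribution on the outputs of $V_j$. Then
$$
D_\alpha(V_j(\cdot|x)\|Q)=D_\alpha(V_j(\cdot|x)\|Q_j)-\log q_j .
$$
By Proposition 1(c), $C_\alpha(V)=\min_q\max_j[C_\alpha(V_j)-\log q_j]$, which gives (2).

The upper bound in (3) follows by using a single summand. For the lower bound, any code assigns at least $\lceil M/m\rceil$ messages to some $V_j$. The average error probability of these messages is at least $\epsilon(\lceil M/m\rceil,V_j)$. ∎

For a sequence $\mathbf U=\{U^n\}$ of discrete channels, we say that *the exponent at $R>0$ is at most $b$* if
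$$
\limsup_{n\to\infty}-\frac1n\log\epsilon(M_n,U^n)\le b\quad\text{whenever}\quad\frac1n\log M_n\to R .
$$
The next lemma is proved in the Appendix.

**Lemma 3.** There are sequences of discrete channels $U^n$, with at most $9e^{2nc}$ inputs and at most $9e^{2nc}$ outputs, that have the following properties.

(a) Given $c>0$ and $a\in[0,\infty]$, we have $\frac1ng(s,U^n)\to\min\{a,sc\}$ for all $s>0$. The exponent at $R$ is at most $a$ for $R\le c$, and at most $0$ for $R>c$. Moreover, $\epsilon(\lceil e^{nc}\rceil,U^n)\le e^{-na}$.

(b) Given $c\ge0$ and $t>0$, we have $\frac1ng(s,U^n)\to c\min\{s,t\}$ for all $s>0$. The exponent at $R$ is at most $\min\{t,1\}[c-R]^+$.

**Theorem 1 (Reliability functions with prescribed Rényi capacity rates).** Let $G:(0,\infty)\to[0,\infty)$ and $E:(0,\infty)\to[0,\infty]$. There is a general channel, on some finite alphabets, with $G(\cdot|\mathbf W)=G$ and $E(\cdot|\mathbf W)=E$ if and only if the following conditions hold.

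- **(G)** $G$ is nondecreasing, and $G(s)/s$ is nonincreasing and bounded.
- **(E1)** $E$ is nonincreasing.
- **(E2)** $E(R)+sR\ge G(s)$ for all $R>0$ and $0<s\le1$.
- **(E3)** $\min\{E(R),sR\}\le G(s)$ for all $R>0$ and $s>0$.

The channel can be chosen so that the liminfs defining $E$ and $G$ are limits.

**Proof:**

*1. Necessity.* Conditions (G) and (E2) follow from Proposition 1(a) and (b), and (E1) follows from the monotonicity of $\epsilon$.

For (E3), suppose that $sR>G(s)$. Take a subsequence along which $\frac1ng(s,W^n)\to G(s)$. For large $n$ in this subsequence, Lemma 1 gives
$$
\epsilon(\lceil e^{nR}\rceil,W^n)^\alpha\ge e^{-\alpha g(s,W^n)}-e^{-\alpha nsR}\ge\tfrac12e^{-\alpha g(s,W^n)}.
$$
Hence $E(R)\le G(s)$.

*2. Sufficiency.* We form a sum of components, each of which meets $E$ or $G$ at one point and exceeds neither anywhere.

Let $c^*=\sup_sG(s)/s$. If $R>c^*$, then (E3) gives $E(R)\le G(s)\le sc^*$ for every $s$, so $E(R)=0$. Condition (G) implies that $G$ is continuous. Let $\mathcal T$ be the set of positive rationals. Let $\mathcal R$ be a countable dense subset of $(0,\infty)$ that contains every discontinuity of $E$.

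To each $t\in\mathcal T$, attach the sequence of Lemma 3(b) with parameters $c=G(t)/t$ and $t$. By (G),
$$
c\min\{s,t\}\le G(s)\quad\text{for all }s,
$$
with equality at $s=t$. If $t\le1$, its exponent at $R$ is at most $[G(t)-tR]^+$. If $t>1$, then $c\le G(1)$, so the exponent is at most $[G(1)-R]^+$. In both cases it is at most $E(R)$, by (E2).

To each $r\in\mathcal R$ with $E(r)>0$, attach the sequence of Lemma 3(a) with $c=r$ and $a=E(r)$. Its normalized Gallager function tends to $\min\{E(r),sr\}$, which is at most $G(s)$ by (E3). By (E1), its exponent at every $R$ is at most $E(R)$. With $\lceil e^{nr}\rceil$ messages, its error probability is at most $e^{-nE(r)}$.

If $E(r)=0$, attach to $r$ the channel with one input and one output. Its Gallager function and exponent vanish, and the last error bound holds trivially. In all cases $c\le c^*$, with $c=0$ for this trivial channel.

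Enumerate the disjoint union of $\mathcal T$ and $\mathcal R$ as $p_1,p_2,\dots$, and let $\mathbf U_j$ be the sequence attached to $p_j$. Put
$$
V_m^n=U_1^n\oplus\cdots\oplus U_m^n .
$$
For fixed $m$ and each $j\le m$, Lemma 2 and the preceding paragraphs give, as $n\to\infty$,
$$
\frac1ng(t,V_m^n)\to G(t)\quad\text{if }p_j=t\in\mathcal T, \tag{4}
$$
$$
-\frac1n\log\epsilon(\lceil e^{nr}\rceil,V_m^n)\to E(r)\quad\text{if }p_j=r\in\mathcal R. \tag{5}
$$

Give $[0,\infty]$ the metric $|e^{-u}-e^{-v}|$. Choose positive integers $n_1<n_2<\cdots$ so that, for $n\ge n_m$, these $m$ quantities are all within $1/m$ of their limits. Set
$$
W^n=V_m^n\quad\text{for }n_m\le n<n_{m+1},
$$
and let $W^n$ be the trivial channel for $n<n_1$.

Then (4) and (5) hold for $W^n$ at every point of $\mathcal T$ and of $\mathcal R$, respectively. Their left sides are monotone in $t$ and $r$, and the two sets are dense and contain all discontinuities of the limits. Convergence therefore holds at every $t>0$ and $r>0$.

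Finally, $W^n$ has at most $n$ summands. Its input and output sets thus have at most $9ne^{2nc^*}\le A^n$ elements, where $A=\lceil9e^{2c^*}\rceil$. Take $|\mathcal X|=|\mathcal Y|=A$, map $\mathcal X^n$ onto the input set, and embed the output set in $\mathcal Y^n$. This changes neither $\epsilon$ nor $g$. ∎

We can now describe all possible forward cutoff rates.

**Theorem 2 (Range of the forward β-cutoff rate).** Let $G,F:(0,\infty)\to[0,\infty)$. There is a general channel, on some finite alphabets, with $G(\cdot|\mathbf W)=G$ and $F(\cdot|\mathbf W)=F$ if and only if (G) and the following conditions hold.

- **(F1)** $F$ is concave.
- **(F2)** $F(\rho)\ge G(\rho)$ for $0<\rho\le1$.
- **(F3)** $F(\rho)\le\widehat G(\rho)$ for all $\rho>0$, where $\widehat G(\rho)=\inf_{s>0}(1+\rho/s)\,G(s)$.

**Proof:**

*1. Necessity.* By (1), $F$ is an infimum of affine functions, and (E2) gives (F2). For $R>G(s)/s$, condition (E3) gives $F(\rho)\le G(s)+\rho R$. Letting $R\downarrow G(s)/s$ proves (F3).

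*2. Sufficiency.* Define
$$
E(R)=\sup_{\rho>0}\,[F(\rho)-\rho R].
$$
This function is nonnegative and nonincreasing, and (F2) gives (E2). If $sR>G(s)$, then for every $\rho$, (F3) yields
$$
F(\rho)-\rho R\le G(s)+\rho\,[G(s)/s-R]\le G(s).
$$
Thus (E3) holds, and Theorem 1 provides a channel with these $G$ and $E$.

It remains to evaluate (1). Clearly $E(R)+\rho R\ge F(\rho)$ for all $R$. A nonnegative concave function on $(0,\infty)$ is nondecreasing, so $F$ has a supergradient $r\ge0$ at $\rho$. For $R>r$,
$$
E(R)\le\sup_{s>0}\,[F(s)-sr]=F(\rho)-\rho r .
$$
Letting $R\downarrow r$ gives $F(\rho|\mathbf W)=F(\rho)$. ∎

**Corollary 1.** Let $\beta<0$ and $\alpha=1/(1-\beta)$. Every general channel satisfies
$$
\min\{1,1/|\beta|\}\,\underline C_\alpha(\mathbf W)\le R_0^{(f)}(\beta|\mathbf W)\le2\,\underline C_\alpha(\mathbf W). \tag{6}
$$
The ratio $R_0^{(f)}/\underline C_\alpha$ takes every value in $[\min\{1,1/|\beta|\},2]$. Moreover, given $\lambda\in[1,2]$ and $\beta_0<0$, there is a single channel whose ratio equals $\lambda$ for all $\beta\le\beta_0$.

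**Proof:** The upper bound is (F3) with $s=\rho$. The lower bound is (F2) when $\rho\le1$. When $\rho>1$, it follows from
$$
F(\rho)\ge F(1)\ge G(1)\ge G(\rho)/\rho .
$$

For $\rho>1$ and $\lambda\in[1/\rho,1]$, apply Theorem 2 with $G(s)=s$ and $F(s)=\min\{s,\lambda\rho\}$. The ratio at $\rho$ is $\lambda$.

For $\lambda\in[1,2]$, put $\eta=|\beta_0|/4$ and
$$
G(s)=\begin{cases}\dfrac{3s}{2\sqrt\eta}-\dfrac{s^2}{2\eta^{3/2}},&0<s\le\eta,\\[2mm]\sqrt s,&s\ge\eta.\end{cases} \tag{7}
$$
This function is concave and satisfies (G). The function $\widehat G$ is concave, and $\widehat G\ge G$ because $\max\{1,\rho/s\}G(s)\ge G(\rho)$. Hence
$$
F=(2-\lambda)G+(\lambda-1)\widehat G
$$
satisfies (F1)–(F3).

Now let $\rho\ge4\eta$. For $s\ge\eta$, we have $(1+\rho/s)G(s)=\sqrt s+\rho/\sqrt s\ge2\sqrt\rho$, with equality at $s=\rho$. For $s\le\eta$, we have $(1+\rho/s)G(s)\ge\rho/\sqrt\eta\ge2\sqrt\rho$. Therefore $\widehat G(\rho)=2G(\rho)$ and $F(\rho)=\lambda G(\rho)$. ∎

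**Observations:**

**A.** Condition (E3) places $E$ below the curve $s\mapsto(G(s)/s,\,G(s))$. This curve is Viterbi's bound for convolutional codes [17], and it reappears in Sahai's uncertainty-focusing bound [13]. The largest function allowed by (E3) is
$$
E^+(R)=\inf\{G(s):G(s)<sR\}.
$$
It satisfies (E2), because $G(s)<sR$ and (G) imply $G(t)-tR\le G(s)$ for all $t$. By Theorem 1, $E^+$ is attained. It is thus the best possible replacement for the sphere-packing bound when only $G$ is known.

**B.** The reverse formula of [1] is established for, among others, sources that satisfy the Gärtner–Ellis hypotheses. The analogous hypotheses on $G$ do not restore the forward formula for channels. The function (7) is concave and continuously differentiable, and it is realized as a limit.

**C.** The constant two has a familiar origin, namely $u+v\le2\max\{u,v\}$. It also appears in the comparison of a quasi-concave function with its concave majorant [3], and in the comparison of joint and tandem coding exponents [18]. Theorems 1 and 2 show that the elementary inequalities above are the only constraints.

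## 4 Memoryless and Finite-State Examples

Let $\mathrm{Er}(K,\delta)$ be the erasure channel with $K$ inputs and erasure probability $\delta$. Its Gallager function is (see the Appendix)
$$
g(s,\mathrm{Er}(K,\delta))=-\log\big[\delta+(1-\delta)K^{-s}\big]. \tag{8}
$$
As in Gallager's nonconcave example [9, Fig. 5.6.5], we combine reliable inputs of low rate with noisy inputs of high rate.

**Theorem 3 (Memoryless channels).** Fix $\beta=-\rho<0$ and $\alpha=1/(1-\beta)$. For a DMC $V$ with $C=C(V)>0$ and $c=C_\alpha(V)$,
$$
\min\{1,1/\rho\}\le\frac{R_0^{(f)}(\beta|V)}{c}\le2-\frac cC. \tag{9}
$$
The lower constant is the best possible. For every $\theta\in(0,1]$, there is a sequence of DMCs along which $c/C\to\theta$ and $R_0^{(f)}/c\to2-\theta$. In particular, the supremum of the ratio over all DMCs is $2$, and it is not attained.

**Proof:**

*1. The bounds.* The lower bound is contained in (6). By Proposition 1(a), $g(s,V)\le sc$ for $s\ge\rho$, and $g(s,V)\le\min\{sC,\rho c\}$ for $s\le\rho$. Proposition 1(d) with $R'=c$ therefore gives
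$$
E(R|V)\le\rho c\,(1-c/C)\quad\text{for }R>c .
$$
Letting $R\downarrow c$ in (1) proves the upper bound.

*2. Sharpness of the upper bound.* For an integer $a\to\infty$, put
$$
L=\log a,\qquad K=\lceil a^{1/\theta}\rceil,\qquad\delta=a^{-\rho}.
$$
Let $V$ be the sum of the noiseless channel with $a$ inputs and $\mathrm{Er}(K,\delta)$. By (2) and (8),
$$
L\le c\le L+\log2,\qquad C=\log(a+K^{1-\delta})=L/\theta+O(1).
$$
The noiseless summand gives $E(R|V)=\infty$ for $R\le L$.

For $R>L$, let $\tau=1-(R+\log2)/\log K$. We claim that
$$
E(R|V)\ge\tau\rho L-\log2 .
$$
This is trivial if $\tau<0$. Otherwise put $d=\lfloor n\tau\rfloor+1$. A $K$-ary Hamming ball of radius $d-1$ contains at most $2^nK^{d-1}$ words. Gilbert's greedy construction thus gives a code of minimum distance at least $d$ with at least $2^{-n}K^{n-d+1}\ge e^{nR}$ words. On the erasure summand it can fail only if at least $d$ letters are erased, which has probability at most $2^n\delta^{n\tau}$. This proves the claim.

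Since $L/\log K\le\theta$, we obtain for all $R>L$
$$
R+\frac{E(R|V)}\rho\ge L+(1-\theta)R-(\theta+1/\rho)\log2\ge(2-\theta)L-O(1).
$$
Together with (9), this gives $R_0^{(f)}/c\to2-\theta$.

*3. Sharpness of the lower bound.* For $\rho\le1$, a noiseless channel gives equality. For $\rho>1$, use the *pair channel* on $N\ge3$ inputs. On input $x$, it outputs the unordered pair $\{x,x'\}$, where $x'$ is uniform among the other inputs. Here $c=\log(N/2)$ (see the Appendix).

Any two input words of length $n$ share an output word that has probability $(N-1)^{-n}$ under both. So $\epsilon(2,V^{\otimes n})\ge\frac12(N-1)^{-n}$, and $E(R|V)\le\log(N-1)$ for all $R>0$. By (1), $R_0^{(f)}\le\rho^{-1}\log(N-1)$. Now let $N\to\infty$. ∎

The next result shows what else the cutoff rate can depend on. Two input words are *confusable* if some output word has positive probability under both. For a DMC $V$, let $A_n$ be the largest number of pairwise nonconfusable words of length $n$, with $A_0=1$. Then
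$$
\Theta=\lim_nA_n^{1/n}=\sup_nA_n^{1/n}
$$
is the Shannon capacity of the confusability graph of $V$ [14]. Every finite graph is the confusability graph of some DMC.

**Theorem 4 (Cutoff rates and graph capacity).** Let $V$ be a DMC, and let $\delta\in(0,1)$ be at most its smallest positive entry. Put
$$
W_K=V\oplus\mathrm{Er}(K,\delta),\qquad z=\log(1+\Theta).
$$
For every $\beta=-\rho<0$ and $0<s\le\min\{1,\rho\}$,
$$
0\le z+\frac1\rho\log\frac1\delta-R_0^{(f)}(\beta|W_K)\le\frac1\rho\Big(sz+\frac{K^{-s}}\delta\Big). \tag{10}
$$
Consequently,
$$
\lim_{K\to\infty}R_0^{(f)}(\beta|W_K)=\log(1+\Theta)+\frac1{|\beta|}\log\frac1\delta .
$$

**Proof:** Two words for $W_K$ are confusable exactly when they use $V$ in the same positions and their subwords in those positions are confusable. The largest number of pairwise nonconfusable words is therefore
$$
B_n=\sum_{k=0}^n\binom nkA_k\le(1+\Theta)^n.
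$$
For each $0<\vartheta<\Theta$ there is $\kappa>0$ such that $A_k\ge\kappa\vartheta^k$ for all $k$, and then $B_n\ge\kappa(1+\vartheta)^n$. Thus $\frac1n\log B_n\to z$, and $E(R|W_K)=\infty$ for $R<z$.

For $R\ge z$, apply Proposition 1(b) to the erasure summand. By (8),
$$
E(R|W_K)+\rho R\ge-\log(\delta+K^{-s})+(\rho-s)z\ge\log\frac1\delta-\frac{K^{-s}}\delta+(\rho-s)z .
$$
This proves the right inequality in (10).

For $R>z$, take any code with $M=\lceil e^{nR}\rceil$ messages. Choose a maximal family of disjoint pairs of messages with confusable codewords. At most $B_n$ messages remain unpaired.

Each pair has an output word of probability at least $\delta^n$ under both codewords. To obtain it, use a common output in the positions of $V$ and the erasure symbol elsewhere. At this output word, at least one of the two messages is decoded incorrectly. Hence
$$
\epsilon(M,W_K^{\otimes n})\ge\frac{M-B_n}{2M}\,\delta^n,
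$$
and $E(R|W_K)\le\log(1/\delta)$. Letting $R\downarrow z$ in (1) proves the left inequality. The limit follows by letting $K\to\infty$ and then $s\downarrow0$. ∎

Since $\Theta$ is at most the number of inputs of $V$, the error term in (10) is explicit. A method for approximating the forward cutoff rates of all DMCs, at any one value of β, would therefore approximate the Shannon capacity of every graph.

**Example 1** *Equal Rényi capacities and different cutoff rates:* Let $T_q$ be the channel on $\mathbb Z_q$ that sends $x$ to $x$ or to $x+1$, each with probability $1/2$. Take $V=T_6$ and $V'=T_3\oplus T_3$.

The uniform input distribution, together with the uniform $Q$ in Proposition 1(c), shows that both channels have Rényi capacity $\log3$ at every order. The hexagon has three independent vertices and is covered by three cliques, so $\Theta=3$. Similarly, the two triangles have $\Theta'=2$.

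Add the summand $\mathrm{Er}(2^{50},1/2)$ to each, obtaining $W$ and $W'$. By (2), $C_\alpha(W)=C_\alpha(W')$ for every $\alpha>0$. By (8), the common value at $\alpha=1/2$ is less than $\log5$. Applying (10) with $\beta=-1$ and $s=1/10$ gives
$$
C_{1/2}(W)=C_{1/2}(W')<1.61<R_0^{(f)}(-1|W')<1.80<1.87<R_0^{(f)}(-1|W).
$$
For any other fixed $\beta<0$, Theorem 4 separates the two cutoff rates once $K$ is large enough.

For a DMC, the sphere-packing bound implies that $F$ is at most the least concave majorant of $G$ (cf. [18, Lemma 4]). We next show that finitely many states suffice to break this bound by a factor approaching two. Recall that a finite-state channel is *indecomposable* if the effect of the initial state on the distribution of the state at time $n$ vanishes as $n\to\infty$, uniformly in the input [9, Section 4.6].

**Theorem 5 (Finite-state channels).** For every integer $m\ge1$, there is an indecomposable finite-state channel which, started in a suitable fixed state, satisfies for all $s>0$
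$$
G(s)\le(\sqrt{ms}+1)\log2,\qquad F(s)\ge(2\sqrt{ms}-1-s)\log2 . \tag{11}
$$
As $m\to\infty$, the ratio of $F$ to the least concave majorant of $G$ therefore tends to $2$, uniformly on compact subsets of $(0,\infty)$.

**Proof:** Let $K=2^{2m(m+2)}$. An input letter is a triple
$$
(j,u,w)\in\{1,\dots,m\}\times\{0,1\}^m\times\{1,\dots,K\}.
$$
There is an initial state, an absorbing state $*$, and two states $(j,0)$ and $(j,1)$ for each $j$. Every output letter includes the current state. The channel acts as follows.

- In the initial state it outputs nothing else. It reads $j$ from the input and moves to $(j,0)$, $(j,1)$ or $*$, with probabilities $1/4$, $1/4$ and $1/2$.
- In state $(j,0)$ it outputs the first $j$ bits of $u$.
- In state $(j,1)$ it passes $w$ through $\mathrm{Er}(K,2^{-m/j})$.
- From $(j,0)$ or $(j,1)$ it moves to $*$ with probability $1/2$, independently of everything else. Otherwise the state is unchanged.
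- In state $*$ it outputs the whole input letter.

From any state, $*$ is reached within $n$ steps with probability at least $1-2^{-n}$. The channel is thus indecomposable.

*1. The bound on $G$.* Let $n\ge2$. Let $Q_{j,0}$ be uniform on the $2^{j(n-1)}$ output words with state $(j,0)$ at times $2,\dots,n$. Let $Q_{j,1}$ be the point mass on the word with state $(j,1)$ and an erasure at all those times. Let $Q$ be the average of these $2m$ distributions.

For an input word $x$ whose first letter selects $j$, there are output words $y$ and $y'$ with
$$
W^n(y|x)=2^{-n},\quad Q(y)\ge\frac{2^{-nj}}{2m},\qquad W^n(y'|x)\ge2^{-n-nm/j},\quad Q(y')=\frac1{2m}.
$$
Keeping a single term of the defining sum gives
$$
sD_{1/(1+s)}(W^n(\cdot|x)\|Q)\le-\log W^n(y|x)-s\log Q(y),
$$
and likewise for $y'$. By Proposition 1(c),
$$
G(s)\le\big(1+\max_j\min\{sj,m/j\}\big)\log2\le(1+\sqrt{ms})\log2 .
$$

*2. The bound on $F$.* Let $R<j\log2$ with $j\le m$, and let $n$ be large. Select $j$ at time 1. At times $2,\dots,n$, send the message twice: uncoded in the first $j$ bits of the letters $u$, and by an optimal code for $\mathrm{Er}(K,2^{-m/j})$ in the letters $w$.

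If the state at time 2 is $(j,0)$ or $*$, the first copy arrives intact. Otherwise, the second copy passes through the erasure channel until absorption and is received perfectly afterwards. This is at least as good as passing through the erasure channel throughout. Proposition 1(b), with parameter $1/(2m)$, gives
$$
E(R)\ge-\log\big(2^{-m/j}+2^{-m-2}\big)-\frac R{2m}\ge\Big(\frac mj-1\Big)\log2 .
$$
For $(j-1)\log2\le R<j\log2$, it follows that
$$
E(R)+sR\ge\Big(\frac mj+sj-1-s\Big)\log2\ge(2\sqrt{ms}-1-s)\log2 .
$$
For $R\ge m\log2$, the same bound follows from $ms\ge2\sqrt{ms}-1$. This proves (11).

The last assertion holds because the upper bound on $G$ in (11) is concave, while $F\le2G$ by (6). ∎

## 5 Reverse β-Cutoff Rate for Arbitrary Channels

**Definition 4.** The correct exponent of $\mathbf W$ is
$$
E^*(R|\mathbf W)=\liminf_{n\to\infty}-\frac1n\log\big[1-\epsilon(\lceil e^{nR}\rceil,W^n)\big].
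$$
For $0<\beta<1$, the reverse β-cutoff rate $R_0^{(r)}(\beta|\mathbf W)$ is the smallest $R_0\ge0$ such that $E^*(R|\mathbf W)\ge\beta(R-R_0)$ for all $R>0$.

The liminf makes this a bound on correct decoding at all large block lengths. The corresponding definition in [1] uses a limsup, and the reverse formula there assumes that the large deviation spectrum is a limit and is convex. The two conventions agree whenever the limit defining $E^*$ exists. With Definition 4, we need neither limits nor convexity.

The key fact is that Arimoto's bound [2] is tight, up to a logarithmic factor, at some code size.

**Lemma 4.** Let $V$ have $N$ inputs, and let $0<\beta<1$, $\alpha=1/(1-\beta)$ and $\ell=\lceil\log_2(2N)\rceil$. Then
$$
M^\beta[1-\epsilon(M,V)]\le e^{\beta C_\alpha(V)}\quad\text{for all }M, \tag{12}
$$
$$
M^\beta[1-\epsilon(M,V)]\ge\frac{e^{\beta C_\alpha(V)}}{8\ell}\quad\text{for some }M\in\{2,4,\dots,2^\ell\}. \tag{13}
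$$

**Proof:** With codewords $x_1,\dots,x_M$, the optimal decoder succeeds with probability
$$
\frac1M\sum_y\max_iV(y|x_i)\le M^{-\beta}\sum_y\Big(\frac1M\sum_iV(y|x_i)^\alpha\Big)^{1/\alpha}.
$$
This gives (12), which is Arimoto's bound.

For (13), let $P^*$ attain $C_\alpha(V)$, and let $P$ be the average of $P^*$ and the uniform distribution. For $u\in(0,1]$, define
$$
f_y(u)=\max\big\{v:\;P\{x:V(y|x)\ge v\}\ge u\big\}.
$$
This is the nonincreasing rearrangement of $V(y|\cdot)$ under $P$. It is constant on $(0,2^{-\ell}]$, since every input has $P$-mass at least $2^{-\ell}$. Using $P^*\le2P$ and splitting $(0,1]$ into dyadic intervals, we get
$$
\sum_xP^*(x)V(y|x)^\alpha\le2\int_0^1f_y(u)^\alpha\,du\le4\sum_{k=1}^\ell2^{-k}f_y(2^{-k})^\alpha .
$$
Since $1/\alpha<1$, it follows that
$$
e^{\beta C_\alpha(V)}\le4\sum_{k=1}^\ell2^{-k/\alpha}\sum_yf_y(2^{-k}). \tag{14}
$$

Now draw $M$ codewords independently from $P$. For each $y$, the event $\max_iV(y|x_i)\ge f_y(1/M)$ has probability at least $1-(1-1/M)^M\ge1/2$. Hence
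$$
1-\epsilon(M,V)\ge\frac1{2M}\sum_yf_y(1/M).
$$
Substituting this into (14) gives
$$
e^{\beta C_\alpha(V)}\le8\sum_{k=1}^\ell2^{k\beta}\,[1-\epsilon(2^k,V)],
$$
and (13) follows. ∎

**Theorem 6 (Reverse β-cutoff rate of a general channel).** For every general channel on finite alphabets and every $0<\beta<1$,
$$
R_0^{(r)}(\beta|\mathbf W)=\overline C_{1/(1-\beta)}(\mathbf W).
$$

**Proof:** Write $\alpha=1/(1-\beta)$ and $\bar c=\overline C_\alpha(\mathbf W)$.

*1. Forward part.* By (12), $E^*(R|\mathbf W)\ge\beta(R-\bar c)$ for all $R$. So $R_0^{(r)}\le\bar c$.

*2. Converse part.* We may assume that $\bar c>0$. Let $M_n\le4|\mathcal X|^n$ be given by (13) for $W^n$, where now $\ell=O(n)$. Pass to a subsequence along which
$$
\frac1nC_\alpha(W^n)\to\bar c\quad\text{and}\quad\frac1n\log M_n\to r .
$$
Since $1-\epsilon\le1$, inequality (13) forces $r\ge\bar c>0$.

For $0<R<r$, we have $\lceil e^{nR}\rceil\le M_n$ for all large $n$ in the subsequence. Monotonicity of $\epsilon$ and (13) then give $E^*(R|\mathbf W)\le\beta(r-\bar c)$. Any $R_0$ admissible in Definition 4 thus satisfies $R-R_0\le r-\bar c$. Letting $R\uparrow r$ yields $R_0\ge\bar c$. ∎

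For DMCs, this recovers the reverse formula of [6], where the correct exponent is known from [2] and [7].

## 6 Conclusions

For general channels on finite alphabets, the reverse β-cutoff rate of Definition 4 is exactly the limsup Rényi capacity rate. The forward β-cutoff rate is determined by the Rényi capacity rates of orders below one only to the extent described in Theorem 2. At a single order, this leaves a ratio anywhere between $\min\{1,1/|\beta|\}$ and $2$.

The difference from hypothesis testing comes from the sender's freedom to choose different inputs at different rates. It is already present for DMCs, where it brings in the zero-error capacity. These conclusions concern cutoff rates defined by support lines. They do not affect the role of $C_{1/2}$ in sequential decoding.

We have not determined which pairs $(G,F)$ are realized exactly by DMCs or by finite-state channels. Theorem 4 shows that evaluating $F$ for every given DMC is at least as hard as approximating the Shannon capacity of graphs.

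## Appendix: Proof of Lemma 3

The expression $\sum_y\big(\sum_xP(x)V(y|x)^{1/(1+s)}\big)^{1+s}$ is convex in $P$. For each channel below, it is invariant under a transitive group of permutations of the inputs. The uniform distribution therefore attains $g(s,V)$, and substitution gives (8) and the formulas for $g$ below. The bounds on the numbers of inputs and outputs are immediate from the definitions.

**Part (a): block erasure.** Let $U^n=\mathrm{Er}(N,\delta)$, with $N=\lceil e^{nc}\rceil$ and $\delta=e^{-na}$. By (8),
$$
\max\{\delta,N^{-s}\}\le e^{-g(s,U^n)}\le\delta+N^{-s},
$$
so $\frac1ng(s,U^n)\to\min\{a,sc\}$.

Distinct codewords give $\epsilon(N,U^n)\le\delta$. The erasure event gives $\epsilon(M,U^n)\ge\delta/2$ for $M\ge2$. Since there are only $N+1$ outputs, we also have $\epsilon(M,U^n)\ge1-(N+1)/M$. These bounds prove the remaining claims.

**Part (b) for $t\le1$: random truncation.** Let $k=\lceil nc/\log2\rceil$. The input is a string of $k$ bits. The output is its prefix of length $k-J$, where $J$ is independent of the input and
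$$
\Pr\{J=j\}=2^{-tj}/Z,\qquad 0\le j\le k .
$$
The normalizing constant satisfies $1\le Z\le k+1$. We have
$$
e^{-g(s,U^n)}=\frac1Z\sum_{j=0}^k2^{-tj-s(k-j)}.
$$
The largest term of the sum is $2^{-k\min\{s,t\}}$, so $\frac1ng(s,U^n)\to c\min\{s,t\}$.

For $M\ge2$, put $h=\min\{k,\lfloor\log_2M\rfloor-1\}$. When $J=k-h$, there are at most $2^h\le M/2$ possible outputs, so at least half of the messages cannot be decoded. Thus
$$
\epsilon(M,U^n)\ge\frac{2^{-t(k-h)}}{2(k+1)}.
$$
If $\frac1n\log M\to R$, then $\frac1n(k-h)\log2\to[c-R]^+$. The exponent at $R$ is therefore at most $t[c-R]^+$.

**Part (b) for $t>1$: pairs with erasure.** Let $N=\lceil e^{nc}\rceil+1$ and $\delta=e^{-ntc}$. Let $U^n$ be the pair channel on $N$ inputs, followed by an erasure of its output with probability $\delta$. Thus, unless erased, the output is $\{x,x'\}$ with $x'$ uniform among the inputs other than $x$.

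For the pair channel alone,
$$
e^{-g(s)}=\binom N2\Big(\frac2N\Big)^{1+s}\frac1{N-1}=\Big(\frac2N\Big)^s .
$$
Hence $e^{-g(s,U^n)}=\delta+(1-\delta)(2/N)^s$, and $\frac1ng(s,U^n)\to c\min\{s,t\}$.

Erasures cannot reduce the optimal error probability, so it suffices to bound that of the pair channel. For $M\le N$, at most $M(N-1)-\binom M2$ pairs contain a codeword. Each contributes at most $1/(M(N-1))$ to the probability of correct decoding. So
$$
\epsilon(M,U^n)\ge\frac{M-1}{2(N-1)}\quad\text{for }M\le N .
$$
By monotonicity, $\epsilon(M,U^n)\ge\frac14\min\{1,M/N\}$ for all $M\ge2$. The exponent at $R$ is therefore at most $[c-R]^+$. ∎
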